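\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.4in]{geometry}
\usepackage{natbib}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\ukm}{U_{n,k_n,m_n}}
\newcommand{\data}{\bm{Z}}

\begin{document}

\title{Asymptotic Normality of Subsampled Ensembles via \\ a Quantile Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the central limit theorem of Mentch and Hooker for incomplete, infinite order U-statistics. Given the training set, a subsampled ensemble is a bootstrap mean of tree predictions. Matching quantiles pairs each tree with a prediction that is independent of the training set, and the ensemble is then close in mean square to a sum of independent variables. One application of the Lindeberg--Feller theorem covers all growth rates of the number of trees. The proof needs no conditional limit theorem, characteristic function calculation, exact variance formula or Hoeffding decomposition. With one sharper inequality, the same argument handles random forests and subsamples as large as $o(n)$.
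\end{abstract}


\section{Introduction}
\label{sec:intro}

This paper provides an elementary proof of the main theorem of \cite{MH}, which states that the average of $m_n$ base learners, each trained on $k_n$ of $n$ observations, is asymptotically normal. Such averages include the subsampled forms of bagging and random forests. They are incomplete versions, in the sense of \cite{Blom}, of the U-statistics of \cite{Hoeffding}.

An ensemble prediction varies for two reasons: the training set is random, and so is the choice of subsamples. When $m_n$ is very large only the first matters, and a linear approximation suffices. The difficulty lies in the remaining cases, where the Monte Carlo error survives in the limit and its distribution depends on the training set.

The usual treatment goes back to \cite{Janson}; see also \cite{Lee}. One proves a limit theorem for the complete U-statistic, proves a second limit theorem for the Monte Carlo error given the data, and merges the two. The second step requires checking that a random variance stabilizes and that a random tail condition holds. \cite{MH} take this route, using multinomial weights and conditional characteristic functions, and give a separate projection argument for large $m_n$. The same split underlies the normal approximations of \cite{ChenKato}, \cite{Peng} and \cite{Leung}, who also obtain rates. Complete statistics of growing order are treated by \cite{DR} and \cite{Minsker}. Recently, \cite{BJ} developed a Wiener chaos limit theory for kernels that vary with $n$, in a framework that includes Bernoulli selection of subsamples.

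Here we remove the dependence before taking any limit. We construct the ensemble together with a sum of $n+m_n$ independent variables and bound the mean square of their difference directly. The device is borrowed from \cite{BF}, who justified the bootstrap for a sample mean by coupling in the metric of \cite{Mallows}. We combine it with the observation, central to \cite{PR}, that the distribution function of a statistic over subsamples is itself a U-statistic with a bounded kernel. Our contribution is to apply these two ideas to incomplete U-statistics, where we have not seen them used in this way.

We proceed as follows. Section~\ref{sec:main} states the theorem and the coupling, first for subbagging and then for random forests, and Section~\ref{sec:discussion} reviews what the argument saves. Appendix A contains all proofs. Appendix B shows that two conventions implicit in the original statement cannot be dropped.


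\section{Ensemble Methods as Bootstrap Means}
\label{sec:main}

We treat non-random kernels first. Randomized trees will require only a change of notation.

\subsection{Subbagging}

Let $\data=(Z_1,\dots,Z_n)$ be i.i.d.\ with law $F_Z$, and for each $k$ let $h_k$ be a symmetric real function of $k$ observations, such as the prediction of a tree at a fixed point. For $s\subseteq\{1,\dots,n\}$ write $Z_s=(Z_i)_{i\in s}$. Draw subsets $S_1,\dots,S_{m_n}$ of size $k_n$ uniformly, independently of each other and of $\data$, and put
\[
\ukm=\frac{1}{m_n}\sum_{j=1}^{m_n}h_{k_n}(Z_{S_j}).
\]
As in \cite{MH}, the kernel is indexed by its order and $m_n\to\infty$. Define
\begin{align*}
\theta_{k_n}&=\E h_{k_n}(Z_1,\dots,Z_{k_n}), & H_n&=h_{k_n}(Z_1,\dots,Z_{k_n})-\theta_{k_n},\\
g_n(z)&=\E h_{k_n}(z,Z_2,\dots,Z_{k_n})-\theta_{k_n}, & \zeta_{1,k_n}&=\E g_n^2(Z_1),\quad \zeta_{k_n,k_n}=\E H_n^2 .
\end{align*}
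We write $\E[X;A]$ for $\E[X\ind_A]$. The theorem assumes a Lindeberg condition on the effect of a single observation.

\begin{condition}
\label{cond1}
For every $\delta>0$,
\[
\frac{1}{\zeta_{1,k_n}}\,\E\Big[g_n^2(Z_1);\ |g_n(Z_1)|\geq\delta\sqrt{n\zeta_{1,k_n}}\Big]\longrightarrow 0 .
\]
\end{condition}

\begin{theorem}[Mentch and Hooker]
\label{thm1}
Assume Condition~\ref{cond1}. Suppose also that $\E h_{k_n}^2\leq C<\infty$ for all $n$, that $k_n/\sqrt n\to0$, that $\liminf\zeta_{1,k_n}>0$, and that $n/m_n\to\alpha\in[0,\infty]$. Then the following variable converges in distribution to $\mathcal N(0,1)$:
\begin{enumerate}[(i)]
\item $\sqrt{n}\,(\ukm-\theta_{k_n})\big/\sqrt{k_n^2\zeta_{1,k_n}}$, when $\alpha=0$;
\item $\sqrt{m_n}\,(\ukm-\theta_{k_n})\big/\sqrt{k_n^2\zeta_{1,k_n}/\alpha+\zeta_{k_n,k_n}}$, when $0<\alpha<\infty$;
\item $\sqrt{m_n}\,(\ukm-\theta_{k_n})\big/\sqrt{\zeta_{k_n,k_n}}$, when $\alpha=\infty$.
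\end{enumerate}
\end{theorem}

From now on we suppress $n$ where possible and write $U,k,m,h,\theta,H,g,\zeta_1,\zeta_k$. The three parts of Theorem~\ref{thm1} will follow from the single statement
\begin{equation}
\label{clt}
\frac{U-\theta}{\sigma}\indist\mathcal N(0,1),\qquad\text{where}\quad \sigma^2=\frac{k^2\zeta_1}{n}+\frac{\zeta_k}{m}.
\end{equation}
The form of $\sigma^2$ suggests the proof. If $T_1',\dots,T_m'$ are i.i.d.\ copies of $H$, independent of $\data$, then $\sigma^2$ is exactly the variance of
\begin{equation}
\label{V}
V=\frac kn\sum_{i=1}^n g(Z_i)+\frac1m\sum_{j=1}^m T_j' .
\end{equation}
The first sum is the H\'ajek projection of $U-\theta$. The second behaves like an ensemble in which every tree receives its own fresh data. Algorithm~\ref{algo} chooses the $T_j'$ so that $V$ is close to $U-\theta$. In it, $F^{-1}(u)=\inf\{x:F(x)\geq u\}$ denotes the quantile function of a distribution function $F$.

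\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Draw the training set $\data$
\STATE Set $\hat G(x)=P\big(h(Z_{S_1})-\theta\leq x\mid\data\big)$ and $G(x)=P(H\leq x)$
\FOR{$j$ in 1 to $m$}
  \STATE Draw $u_j$ uniformly from $(0,1)$, independently of all earlier draws
  \STATE Set $T_j=\hat G^{-1}(u_j)$ and $T_j'=G^{-1}(u_j)$
\ENDFOR
\STATE Return $U=\theta+\frac1m\sum_j T_j$, and $V$ as in (\ref{V})
\end{algorithmic}
\caption{Quantile Coupling}
\label{algo}
\end{algorithm}

Given $\data$, the $T_j$ are i.i.d.\ with distribution function $\hat G$, as are the centered predictions $h(Z_{S_j})-\theta$. The algorithm therefore returns a variable $U$ with the law of the ensemble. The $T_j'$ depend on the $u_j$ alone, so the $n+m$ terms of $V$ are independent. To measure the error, let
\[
Y_n=\frac{H}{\sqrt{m\sigma^2}},\qquad \tau_n(K)=\E\big[Y_n^2;\ |Y_n|>K\big].
\]

\begin{proposition}
\label{prop}
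Suppose $0<\zeta_k<\infty$ and put $\varepsilon=k^2/n$. For every $K>0$, the output of Algorithm~\ref{algo} satisfies
\begin{equation}
\label{bound}
\E\Big(\frac{U-\theta-V}{\sigma}\Big)^2\leq\frac{\varepsilon^2\zeta_k}{\sigma^2}+2K^2\sqrt\varepsilon+8\,\tau_n(K).
\end{equation}
\end{proposition}

The bound holds for every $m$, which is why the value of $\alpha$ plays no part in the proof of (\ref{clt}). The quantity $\varepsilon$ bounds the chance that two subsamples overlap, and the hypothesis $k_n/\sqrt n\to0$ says precisely that $\varepsilon\to0$.

One feature of Theorem~\ref{thm1} deserves comment. As \cite{Peng} point out, $k\zeta_1\leq\zeta_k$, so its hypotheses force $k_n$ to be bounded. The theorem could thus be referred to the fixed-kernel theory of \cite{Janson}, but that would only move the conditional argument into a citation. Proposition~\ref{prop} does not rely on bounded $k_n$, and the next result uses it for subsamples that do grow.

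\subsection{Random Forests}
\label{sec:rf}

In a random forest the $j^{th}$ tree predicts $h(Z_{S_j};\omega_j)$, where $h$ is symmetric in the observations and the $\omega_j$ are i.i.d.\ and independent of the data and the subsamples. Let $U$ be the average of these predictions. We keep all the definitions above, with expectations and probabilities now taken over $\omega$ as well; in particular, $\zeta_k$ is the total variance of one tree. We also allow the kernel and the laws of $Z_1$ and $\omega$ to depend arbitrarily on $n$. In this generality the tails of a single tree must be controlled.

\begin{condition}
\label{cond2}
$\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\tau_n(K)=0$.
\end{condition}

\begin{theorem}
\label{thm2}
Let $U$ be a random kernel ensemble with $\zeta_1>0$, $\zeta_k<\infty$ and $m\to\infty$. If Conditions~\ref{cond1} and~\ref{cond2} hold and $\zeta_k/(n\zeta_1)\to0$, then $(U-\theta)/\sigma\indist\mathcal N(0,1)$.
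\end{theorem}

Since $Y_n^2\leq H^2/\zeta_k$, Condition~\ref{cond2} holds whenever $H^2/\zeta_k$ is uniformly integrable. Since $\E Y_n^2=\zeta_k/(m\sigma^2)$, it also holds whenever the Monte Carlo share of the variance tends to zero. For uniformly bounded predictions with $\liminf\zeta_k>0$, all the hypotheses follow from $m\to\infty$ and $n\zeta_1\to\infty$. If $k\zeta_1$ stays away from zero, this permits any $k=o(n)$.

The ratio condition in Theorem~\ref{thm2} is that of \cite{Peng}. Their result for incomplete statistics bounds moment ratios of $H$ up to order six, and the fourth-order bound alone implies Condition~\ref{cond2}. They select subsamples by Bernoulli trials and we retain Condition~\ref{cond1}, so neither statement formally contains the other.


\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm1} rests on a union bound for overlapping subsamples, a mean square calculation for matched quantiles, and the Lindeberg--Feller theorem. The coupling replaces three steps of the usual argument: the convergence of conditional moments, the conditional limit theorem, and the merging of two limits. It also explains why the two variance components add, since they are the variances of the two independent sums in (\ref{V}).

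The argument has limits. It uses the conditional independence of the trees, so it does not apply as written to designs that force subsamples to share observations. It does not aim at the Berry--Esseen rates of \cite{Peng} or \cite{Leung}. Finally, like the original theorem, it centers the ensemble at its own mean and says nothing about bias.


\newpage
\appendix
\section*{Appendix A.}

This appendix proves the results of Section~\ref{sec:main}. Apart from Slutsky's lemma, the only limit theorem we use is that of Lindeberg and Feller \citep[Proposition 2.27]{vdV}: if for each $n$ the finitely many variables $X_{n,i}$ are independent and centered, $\sum_i\E X_{n,i}^2=1$, and $\sum_i\E[X_{n,i}^2;|X_{n,i}|>\delta]\to0$ for every $\delta>0$, then $\sum_iX_{n,i}\indist\mathcal N(0,1)$.

For a symmetric function $f$ of $k$ observations, let $\bar f=\binom nk^{-1}\sum_{|s|=k}f(Z_s)$. Inside an expectation, $f$ stands for $f(Z_1,\dots,Z_k)$. Our first lemma is a crude form of the overlap count of \cite{Hoeffding}.

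\begin{lemma}
\label{overlap}
Let $\E f^2<\infty$ and $\varepsilon=k^2/n$.
\begin{enumerate}[(a)]
\item If $\E f=0$, then $\E\bar f^{\,2}\leq\varepsilon\,\E f^2$.
\item If $\E[f\mid Z_1]=0$, then $\E\bar f^{\,2}\leq\varepsilon^2\,\E f^2$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} The left side is the average of $\E f(Z_s)f(Z_{s'})$ over all pairs $(s,s')$, and each term is at most $\E f^2$ by Cauchy--Schwarz. In (a), the term vanishes when $s$ and $s'$ are disjoint, and the fraction of pairs sharing an index is at most $n(k/n)^2=\varepsilon$. In (b), it also vanishes when exactly one index is shared, as we see by conditioning on that observation. The fraction of pairs sharing two or more indices is at most $\binom n2(k/n)^4\leq\varepsilon^2$. \hfill$\blacksquare$

\vspace{6mm}
\noindent{\bf Proposition~\ref{prop}} \emph{If $0<\zeta_k<\infty$, then (\ref{bound}) holds for every $K>0$ with $\varepsilon=k^2/n$.}

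\vspace{3mm}
\noindent{\bf Proof.} Shifting and rescaling $h$ changes neither side of (\ref{bound}), so assume $\theta=0$ and $m\sigma^2=1$. Then $Y_n=H$. The function
\[
r(z_1,\dots,z_k)=h(z_1,\dots,z_k)-\sum_{i=1}^kg(z_i)
\]
satisfies $\E[r\mid Z_1]=0$. By symmetry it is orthogonal to every $g(Z_i)$, and so
\begin{equation}
\label{pyth}
k\zeta_1+\E r^2=\zeta_k .
\end{equation}

Given $\data$, the differences $T_j-T_j'$ are i.i.d.\ with mean $\bar h$. Hence
\[
U-V=\frac1m\sum_{j=1}^m(T_j-T_j')-\frac kn\sum_{i=1}^ng(Z_i)
\]
has conditional mean $\bar r$ and conditional variance at most $\frac1m\E[(T_1-T_1')^2\mid\data]$. Using Lemma~\ref{overlap}(b), (\ref{pyth}) and $1/m=\sigma^2$, we obtain
\begin{equation}
\label{split}
\E(U-V)^2\leq\varepsilon^2\zeta_k+\sigma^2\,\E(T_1-T_1')^2 .
\end{equation}

Let $B_x$ be the event that exactly one of $T_1,T_1'$ is at most $x$. Since $F^{-1}(u)\leq x$ is equivalent to $u\leq F(x)$, this is the event that $u_1$ falls between $\hat G(x)$ and $G(x)$. Now $\hat G(x)-G(x)=\bar f$ for the centered indicator $f=\ind\{h\leq x\}-G(x)$, which has $\E f^2\leq1/4$. By Lemma~\ref{overlap}(a),
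\[
P(B_x)=\E\big|\hat G(x)-G(x)\big|\leq\sqrt\varepsilon/2 .
\]
If $T_1$ and $T_1'$ both lie in $[-K,K]$, their distance equals $\int_{-K}^K\ind_{B_x}dx$ and is at most $2K$. Otherwise the larger of $|T_1|,|T_1'|$ exceeds $K$, and the distance is at most twice that value. In either case,
\[
(T_1-T_1')^2\leq2K\int_{-K}^K\ind_{B_x}\,dx+4\,T_1^2\,\ind\{|T_1|>K\}+4\,(T_1')^2\,\ind\{|T_1'|>K\}.
\]
Because $\E\hat G(x)=G(x)$, both $T_1$ and $T_1'$ have the law of $H$. Taking expectations gives $\E(T_1-T_1')^2\leq2K^2\sqrt\varepsilon+8\tau_n(K)$, and substituting in (\ref{split}) proves (\ref{bound}). \hfill$\blacksquare$

\vspace{6mm}
\noindent{\bf Theorem~\ref{thm1}} \emph{Under Condition~\ref{cond1}, if $\E h^2\leq C$, $k/\sqrt n\to0$, $\liminf\zeta_1>0$ and $n/m\to\alpha$, then the limits (i)--(iii) hold.}

\vspace{3mm}
\noindent{\bf Proof.} \emph{Step 1: the hypotheses.} Discarding finitely many $n$, we may assume $\zeta_1\geq c>0$. We claim that
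\begin{equation}
\label{three}
\varepsilon\to0,\qquad\frac{\varepsilon^2\zeta_k}{\sigma^2}\to0,\qquad\lim_{K\to\infty}\limsup_{n\to\infty}\tau_n(K)=0 .
\end{equation}
The first is assumed. The second follows because $\sigma^2\geq\varepsilon c$ and $\zeta_k\leq C$. For the third, (\ref{pyth}) gives $kc\leq\zeta_k\leq C$, so only finitely many kernels $h_k$ occur. Thus $Y_n^2\leq H^2/\zeta_k$ is dominated by one of finitely many integrable variables.

\vspace{2mm}
\noindent\emph{Step 2: the limit.} Letting $n\to\infty$ and then $K\to\infty$ in (\ref{bound}), we see from (\ref{three}) that $(U-\theta-V)/\sigma\to0$ in mean square. The variable $V/\sigma$ is a sum of $n+m$ independent centered terms with total variance one. The first $n$ are at most $|g(Z_i)|/\sqrt{n\zeta_1}$ in absolute value, and the other $m$ are copies of $Y_n/\sqrt m$. The Lindeberg sum is therefore at most
\[
\frac1{\zeta_1}\E\Big[g^2(Z_1);\ |g(Z_1)|\geq\delta\sqrt{n\zeta_1}\Big]+\tau_n\big(\delta\sqrt m\big).
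\]
The first term tends to zero by Condition~\ref{cond1}. The second is eventually at most $\tau_n(K)$ for any fixed $K$, so it tends to zero by (\ref{three}). Hence $V/\sigma\indist\mathcal N(0,1)$, and Slutsky's lemma gives (\ref{clt}).

\vspace{2mm}
\noindent\emph{Step 3: the normalizations.} By Step 1, both $k^2\zeta_1$ and $\zeta_k$ stay away from zero and infinity. Consequently $\sigma^2$ is asymptotically equivalent to $k^2\zeta_1/n$ if $\alpha=0$, to $(k^2\zeta_1/\alpha+\zeta_k)/m$ if $0<\alpha<\infty$, and to $\zeta_k/m$ if $\alpha=\infty$. Inserting these in (\ref{clt}) gives (i), (ii) and (iii). \hfill$\blacksquare$

\vspace{8mm}
Theorem~\ref{thm1} is now proved. For the larger subsamples of Theorem~\ref{thm2} we sharpen Lemma~\ref{overlap}. The sharper bound is a standard consequence of the Hoeffding decomposition \citep[see][]{ES,Peng}, and we include its proof.

\begin{lemma}
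\label{sharp}
Lemma~\ref{overlap} remains true with $\varepsilon=k/n$.
\end{lemma}

\noindent{\bf Proof.} Put $d=1$ in case (a) and $d=2$ in case (b). Let $E_i$ integrate out $Z_i$. These operators are commuting orthogonal projections on the square integrable functions of $\data$. The projections
\[
P_A=\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i,\qquad A\subseteq\{1,\dots,n\},
\]
are therefore mutually orthogonal and sum to the identity. We have $P_Af(Z_s)=0$ if $A\not\subseteq s$, since $I-E_i$ annihilates $f(Z_s)$ for $i\notin s$. We also have $P_Af(Z_s)=0$ if $|A|<d$, since then $\E[f(Z_s)\mid Z_A]=0$. When $|A|\geq d$, the fraction of sets $s$ containing $A$ is at most $(k/n)^d$. By Cauchy--Schwarz, for every $A$,
\[
\E(P_A\bar f)^2\leq\Big(\frac kn\Big)^d\binom nk^{-1}\sum_{|s|=k}\E\big(P_Af(Z_s)\big)^2 .
\]
Summing over $A$ gives $\E\bar f^{\,2}\leq(k/n)^d\,\E f^2$. \hfill$\blacksquare$

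\vspace{6mm}
\noindent{\bf Theorem~\ref{thm2}} \emph{For a random kernel with $\zeta_1>0$ and $\zeta_k<\infty$, Conditions~\ref{cond1} and~\ref{cond2}, $m\to\infty$ and $\zeta_k/(n\zeta_1)\to0$ together imply (\ref{clt}).}

\vspace{3mm}
\noindent{\bf Proof.} The trees are still i.i.d.\ given $\data$, so Algorithm~\ref{algo} applies. In the proof of Proposition~\ref{prop}, replace $h$ by $\E_\omega h$ in $r$ and in $\bar h$, and take $f=P_\omega(h\leq x)-G(x)$. We still have $\E f^2\leq1/4$, because $P_\omega(h\leq x)$ lies in $[0,1]$ and has mean $G(x)$. Identity (\ref{pyth}) becomes
\[
k\zeta_1+\E r^2=\operatorname{var}(\E_\omega h)\leq\zeta_k ,
\]
which is all that was used. With Lemma~\ref{sharp} in place of Lemma~\ref{overlap}, that proof gives (\ref{bound}) with $\varepsilon=k/n$. Both $\varepsilon$ and $\varepsilon^2\zeta_k/\sigma^2$ are now at most $\zeta_k/(n\zeta_1)$, which tends to zero. Together with Condition~\ref{cond2} this gives (\ref{three}), and Step 2 above yields (\ref{clt}). \hfill$\blacksquare$


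\section*{Appendix B.}

\subsection*{The Conventions in Theorem~\ref{thm1}}

In \cite{MH}, the requirement $m_n\to\infty$ appears in a lemma used in the proof, and the notation $h_{k_n}$ expresses that the kernel depends on $n$ only through its order. The theorem is false without either convention.

For the first, take $k_n=m_n=1$ and $h_1(z)=z$, with $Z_1$ uniform on $\{-1,1\}$. All other hypotheses hold with $\alpha=\infty$, but the variable in (iii) takes only the values $\pm1$.

Now suppose the kernel may change with $n$ at a fixed order. Part (i) survives by the same proof, since there $\tau_n(K)\leq\E Y_n^2\leq nC/(m\zeta_1)\to0$. Parts (ii) and (iii) survive if Condition~\ref{cond2} is added, but can fail otherwise. To see this, let $Z_i=(\xi_i,\eta_i)$ have independent coordinates, uniform on $\{-1,1\}$ and on $(0,1)$ respectively. Take $k=2$, with $m=n$ for (ii) or $m=\lceil\sqrt n\,\rceil$ for (iii), and
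\[
h(Z_1,Z_2)=\frac{\xi_1+\xi_2}{40}+\sqrt{2m}\;\xi_1\xi_2\,\ind\big\{\max(\eta_1,\eta_2)\leq(2m)^{-1/2}\big\}.
\]
Then $\theta=0$, $g(Z_1)=\xi_1/40$, $\zeta_1=1/1600$ and $\zeta_k=1+1/800$, so the displayed hypotheses of Theorem~\ref{thm1} hold.

By a union bound, with probability at least $1/2$ the second term of $h$ vanishes on all $m$ subsamples. The ensemble average $\Lambda$ of the first term satisfies $\E\Lambda^2\leq(4/n+2/m)/1600$, as conditioning on $\data$ shows. Since $m\leq n$, Chebyshev's inequality gives $P(\sqrt m\,|\Lambda|>1/4)\leq0.06$. The denominators in (ii) and (iii) exceed one, so the normalized statistic lies in $[-1/4,1/4]$ with probability at least $0.44$ for every $n\geq2$. The standard normal law gives this interval probability less than $0.2$.

\end{document}
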